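\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\Reals}{\mathbb{R}}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\IPA}{IPA}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}

\begin{document}

\title{On the Reconstruction Error of the Interval-Passing Algorithm for Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine the size of the error made by the interval-passing algorithm (IPA). Yakimenka and Rosnes described the supports on which the IPA fails in terms of termatiko sets. We extend their description to \emph{termatiko vectors}, which give the exact error on every nonnegative signal. We then bound the worst-case ratio between the $\ell_1$-error of the IPA and that of the best $k$-sparse approximation. For every nonnegative matrix with $n$ columns and rank $m\le(n-k)/2$, this ratio is at least $1+kn/(4m^2)$, regardless of edge weights and redundant rows. Binary matrices attain the bound up to a constant factor once $m/k$ is at least a fixed power of $n/k$ times a constant. Hence, a constant ratio takes $\Theta(\sqrt{kn})$ measurements, although $O(k\log(n/k))$ suffice for exactly sparse signals. Finally, we show that negative entries alone do not remove this barrier, whereas redundant rows with negative entries give a ratio of $1+\varepsilon$ from $O(\varepsilon^{-2}k\log^2(n/k))$ binary measurements.
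\end{abstract}

\section{Introduction}

Compressed sensing \cite{can05,don06} aims at recovering a vector $\vec x\in\Reals^n$ with few significant entries from a short vector of measurements $\vec y=A\vec x$. The remaining entries are seldom exactly zero. One therefore asks for an $\ell_1$-error of at most $\kappa$ times the $\ell_1$-norm of what is left of $\vec x$ after its $k$ largest entries are removed. We call $\kappa$ the \emph{approximation factor}. Linear programming achieves a constant factor from $O(k\log(n/k))$ binary measurements \cite{ber08}.

The interval-passing algorithm (IPA) is a much simpler decoder for nonnegative signals. It is due to Chandar \emph{et al.} \cite{cha10}, who built on the decoder for counter braids \cite{lu08}, and Ravanmehr \emph{et al.} \cite{rav12} adapted it to nonnegative real matrices. Yakimenka and Rosnes \cite[Thm.~1, Prop.~1]{yak16} characterized its failing sets, the termatiko sets, in the Tanner graph. Later work has studied their minimum size and their removal by redundant rows \cite{yak20}, spatially coupled matrices \cite{hab18}, and message schedules \cite{hab25}.

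Termatiko sets tell us whether the IPA fails, but not by how much. With fewer than $n$ measurements, they predict failure for every signal of full support, even one that is very close to sparse. The best error bound we are aware of is \cite[Thm.~4.2]{cha10}, which gives a factor proportional to the row weight of an expander. This is $O(n/k)$ for $O(k\log(n/k))$ rows, and it is constant only for $\Omega(n)$ rows.

In this work, we strengthen the characterization in \cite{yak16} to a formula for the error (Theorem~\ref{thm:vectors}), and we use it to find the best approximation factor over all matrices.
\begin{itemize}
\item Every nonnegative matrix of rank $m\le(n-k)/2$ has a factor of at least $1+kn/(4m^2)$ (Theorem~\ref{thm:rank}). A similar bound holds for real matrices with $m$ rows.
\item Binary matrices with $m$ rows achieve $O(1+\Delta kn/m^2)$, where $\Delta$ is at most logarithmic in $n/k$ and is bounded when $m/k$ is a power of $n/k$ (Theorem~\ref{thm:upper}). Thus, a constant factor takes $\Theta(\sqrt{kn})$ measurements. For $O(k\log(n/k))$ rows, we improve the factor of \cite{cha10} by a factor of order $\log(n/k)$.
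\item For binary matrices, $\Delta$ cannot be removed in a wide range of parameters (Theorem~\ref{thm:binary} and Corollary~\ref{cor:optimal}).
\item Redundant rows with entries of both signs give a factor of $1+\varepsilon$ from $O(\varepsilon^{-2}k\log^2(n/k))$ measurements (Theorem~\ref{thm:signed}).
\end{itemize}

We remark that several of our tools are known. Theorem~\ref{thm:vectors} uses the greatest-fixed-point view of bound propagation, as in Belotti \emph{et al.} \cite{bel10}. Lemma~\ref{lem:trace} is a form of a rank inequality of Fan and Hoffman \cite{fan54}, which Indyk \emph{et al.} \cite{ind22} applied to sketches with one-sided error. Our quadratic dependence on $n/m$ comes from applying it to both ends of the intervals at a common fixed point. Lemma~\ref{lem:matching} adapts the matching argument of \cite{fel07,cha10}. The measurements in Theorem~\ref{thm:signed} follow the idea of the no-overestimation sketch in \cite{ind22}, whose error bound holds with high probability for a fixed signal. Another iterative decoder that approaches nonnegative entries from below appears in \cite{jud11}.

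\section{Notation and Background}

In this section, we define the approximation factor and put the IPA into the form used in the proofs.

\subsection{Compressed Sensing}

Let $A=(a_{cv})$ be a real matrix with $n$ columns, let $\vec x\in\Reals_{\ge0}^n$, and let $\vec y=A\vec x$. A row that is a linear combination of other rows costs no new measurement, so the rank of $A$ is the number of measurements that must be taken. Inequalities and minima of vectors are coordinatewise. We write $\vec x_K$ for $\vec x$ with the entries outside $K$ set to zero, and
\[
\sigma_k(\vec x)=\min_{|K|=k}\|\vec x-\vec x_K\|_1 .
\]
Throughout, $1\le k<n$ and $\lambda=\ln(en/k)$. Numerical constants have not been optimized.

\subsection{Tanner Graph Representation}

The columns of $A$ form the set $V$ of variable nodes, and its rows form the set $C$ of measurement nodes. Nodes $c$ and $v$ are adjacent when $a_{cv}\ne0$. We write $\N(\cdot)$ for the neighborhood of a node or a set, $\N_T(w)=\N(w)\cap T$, and $E(Y,R)$ for the number of edges between $Y\subseteq V$ and $R\subseteq C$. In order for the IPA to start from finite intervals, we assume that each column has a positive entry in some nonnegative row. For a nonnegative matrix, this only excludes zero columns.

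\subsection{Interval-Passing Algorithm}

The IPA keeps an interval $[\mu_v^{(\ell)},M_v^{(\ell)}]$ containing $x_v$. Initially, $\mu_v^{(0)}=0$, and $M_v^{(0)}$ is the minimum of $y_c/a_{cv}$ over the nonnegative rows $c\in\N(v)$. In iteration $\ell+1$, each $c$ sends to each $v\in\N(c)$ the range of
\[
\frac1{a_{cv}}\Big(y_c-\sum_{w\ne v}a_{cw}\zeta_w\Big)
\quad\text{over }\zeta_w\in[\mu_w^{(\ell)},M_w^{(\ell)}].
\]
The new interval of $v$ is the intersection of these ranges with $[0,\infty)$. For nonnegative $A$, this is \cite[Alg.~1]{yak16}.

We work with the gaps $\vec t^{(\ell)}=\vec x-\vec\mu^{(\ell)}$ and $\vec u^{(\ell)}=\vec M^{(\ell)}-\vec x$. Let $[r]^{\pm}=\max\{\pm r,0\}$ and
\[
F(\vec p,\vec q)_v=\min_{c\in\N(v)}\sum_{w\ne v}
\Big(\Big[\frac{a_{cw}}{a_{cv}}\Big]^+p_w+\Big[\frac{a_{cw}}{a_{cv}}\Big]^-q_w\Big).
\]
Substituting $\vec y=A\vec x$ into the messages gives $\vec t^{(0)}=\vec x$ and
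\begin{equation}\label{eq:rec}
\begin{split}
\vec t^{(\ell+1)}&=\min\{\vec x,F(\vec u^{(\ell)},\vec t^{(\ell)})\},\\
\vec u^{(\ell+1)}&=F(\vec t^{(\ell)},\vec u^{(\ell)}).
\end{split}
\end{equation}
For nonnegative $A$, the second argument of $F$ is irrelevant, and we write $F(\vec p)$ or $F_A(\vec p)$.

The map $F$ is continuous and nondecreasing. Moreover, $\vec t^{(1)}\le\vec t^{(0)}$, and the nonnegative rows give $\vec u^{(1)}\le\vec u^{(0)}$. Hence, both gaps decrease to nonnegative limits. We define the output as $\hat{\vec x}=\IPA(\vec y,A)=\lim_\ell\vec\mu^{(\ell)}$, which is the usual output whenever the algorithm stops. Lower bounds on its error also hold after any finite number of iterations.

\begin{define}
The \emph{approximation factor} $\kappa_k(A)$ is the least $\kappa\ge0$ such that $\|\vec x-\hat{\vec x}\|_1\le\kappa\,\sigma_k(\vec x)$ for all $\vec x\in\Reals^n_{\ge0}$. It is infinite if there is no such $\kappa$.
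\end{define}

\section{Failing Vectors of the Interval-Passing Algorithm}

In this section, we first describe the error of the IPA exactly. We then show that every nonnegative matrix of small rank fails completely on some nearly sparse signal.

\subsection{Termatiko Vectors}

\begin{define}
A vector $\vec t\ge\vec0$ is a \emph{termatiko vector} if $\IPA(A\vec t,A)=\vec0$.
\end{define}

The termatiko sets of \cite{yak16} are the sets whose indicator vectors have this property.

\begin{thm}\label{thm:vectors}
A vector $\vec t\ge\vec 0$ is a termatiko vector if and only if there is $\vec u\ge\vec0$ with
\begin{equation}\label{eq:pair}
\vec t\le F(\vec u,\vec t)\quad\text{and}\quad\vec u\le F(\vec t,\vec u).
\end{equation}
For every $\vec x\ge\vec0$, the error $\vec x-\hat{\vec x}$ is the coordinatewise greatest termatiko vector $\vec t\le\vec x$. Furthermore,
\begin{equation}\label{eq:kappa}
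\kappa_k(A)=\sup_{\vec t}\ \|\vec t\|_1/\sigma_k(\vec t),
\end{equation}
where $\vec t$ runs over the nonzero termatiko vectors, and an empty supremum is zero.
\end{thm}

\begin{IEEEproof}
Suppose that $(\vec t,\vec u)$ satisfies \eqref{eq:pair} and $\vec t\le\vec x=\vec t^{(0)}$. The second inequality, applied to the nonnegative rows, gives $\vec u\le\vec u^{(0)}$. By \eqref{eq:rec} and induction, $\vec t\le\vec t^{(\ell)}$ and $\vec u\le\vec u^{(\ell)}$ for all $\ell$. On the other hand, the limits of the gaps satisfy \eqref{eq:pair} by continuity. Thus, $\vec x-\hat{\vec x}$ is the greatest $\vec t\le\vec x$ for which \eqref{eq:pair} has a solution $\vec u$. Taking $\vec x=\vec t$ proves the first claim, and the second follows.

The error $\vec t$ on a signal $\vec x$ satisfies $\sigma_k(\vec t)\le\sigma_k(\vec x)$, and a termatiko vector is its own error. This proves \eqref{eq:kappa}.
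\end{IEEEproof}

For nonnegative $A$, the criterion reads $\vec t\le F(F(\vec t))$. To recover \cite[Thm.~1]{yak16}, let $A$ be binary and let $\vec t$ be the indicator of $T$. Then $F(\vec t)$ is an integer vector. Its support $P$ consists of the nodes $w$ all of whose neighbors are adjacent to $T\setminus\{w\}$. The criterion says that each $c\in\N(T)$ has a neighbor in $P\setminus T$ or two neighbors in $P\cap T$, and these are the two conditions of that theorem.

For binary $A$, \eqref{eq:pair} is preserved by scaling, and also by replacing both vectors with the indicators of their supports. Hence, the wrongly recovered positions are exactly the union of the termatiko sets in $\supp(\vec x)$, which gives \cite[Prop.~1]{yak16}.

\subsection{Termatiko Vectors of Low-Rank Matrices}

We need the following form of the inequality from \cite{fan54}.

\begin{lemma}\label{lem:trace}
If $A$ is nonnegative of rank at most $m$ and $\vec p$ has positive entries, then
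\[
\sum_{v\in V}\frac{p_v}{p_v+F(\vec p)_v}\le m .
\]
\end{lemma}

\begin{IEEEproof}
Let $c(v)$ attain the minimum in $F(\vec p)_v$. The $n\times n$ matrix with $(v,w)$ entry $a_{c(v)w}p_w/(A\vec p)_{c(v)}$ is stochastic and has rank at most $m$. It therefore has at most $m$ nonzero eigenvalues, each of modulus at most one. The sum in the lemma is its trace.
\end{IEEEproof}

The next theorem shows that, at most positions, the IPA returns zero unless the entry exceeds the background level by a factor of order $(n/m)^2$.

\begin{thm}\label{thm:rank}
Let $A$ be nonnegative of rank at most $m$, with any number of rows, and let $\vec z$ have positive entries. There are $s_v\in(0,1/2]$ with $\sum_v s_v\le m$ such that, for every signal $\vec x\ge\vec z$,
\[
s_v<\tfrac12\ \text{ and }\ x_v\le(1/s_v-1)^2z_v\quad\Longrightarrow\quad\hat x_v=0 .
\]
If $k\le n-2m$, then
\begin{equation}\label{eq:lower}
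\kappa_k(A)\ge1+\frac{k}{n-k}\Big(\frac nm-1\Big)^2\ge1+\frac{kn}{4m^2}.
\end{equation}
\end{thm}

\begin{IEEEproof}
We perturb the recursion to keep all entries positive. For $\eta>0$, Brouwer's theorem on the box $\vec 0\le\vec t\le\vec z$ gives a solution of
\[
\vec u=F(\vec t)+\eta\vec1,\quad
\vec g=F(\vec u)+\eta\vec1,\quad
\vec t=\min\{\vec z,\vec g\}.
\]
All three vectors are positive. Put
\[
\alpha_v=\frac{t_v}{t_v+u_v},\quad
\beta_v=\frac{u_v}{u_v+g_v},\quad
s_v=\frac{\alpha_v+\beta_v}2 .
\]
Lemma~\ref{lem:trace}, applied to $\vec t$ and to $\vec u$, gives $\sum_vs_v\le m$. Also,
\[
\frac{g_v}{t_v}=\frac{(1-\alpha_v)(1-\beta_v)}{\alpha_v\beta_v}
=1+\frac{1-2s_v}{\alpha_v\beta_v}.
\]
Since $g_v\ge t_v$, we have $s_v\le1/2$. If $s_v<1/2$, then $g_v>t_v$, so $t_v=z_v$, and $\alpha_v\beta_v\le s_v^2$ yields
\begin{equation}\label{eq:g}
s_v^2\,g_v\ge(1-s_v)^2z_v .
\end{equation}

Let $\eta\to0$ along a sequence on which $\vec t$ and $\vec s$ converge, and keep the same symbols for the limits. Then
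\[
\vec u=F(\vec t),\quad\vec g=F(\vec u),\quad\vec t=\min\{\vec z,\vec g\},
\]
and $\sum_v s_v\le m$. If the limit $s_v$ is below $1/2$, then \eqref{eq:g} holds eventually along the sequence, and thus in the limit. In particular, $s_v>0$.

For $\vec x\ge\vec z$, let $\vec t'=\min\{\vec x,\vec g\}\ge\vec t$. Then $\vec t'\le F(\vec u)$ and $\vec u\le F(\vec t')$. By Theorem~\ref{thm:vectors}, $\vec t'$ is a termatiko vector and $\vec x-\hat{\vec x}\ge\vec t'$. Together with \eqref{eq:g}, this proves the first claim.

Now take $\vec z=\vec1$, and let $K$ index the $k$ smallest $s_v$. At most $2m$ of the $s_v$ equal $1/2$, so $s_v<1/2$ on $K$. The mean of $s_v$ over $K$ is at most $m/n$. As $(1/s-1)^2$ is convex and decreasing on $(0,1]$,
\[
\sum_{v\in K}g_v\ge k(n/m-1)^2 .
\]
Let $x_v=g_v\ge 1$ on $K$ and $x_v=1$ elsewhere. Then $\vec t'$ agrees with $\vec g$ on $K$, and its other entries sum to at most $n-k$. Now \eqref{eq:kappa} gives the first inequality in \eqref{eq:lower}, and $m\le n/2$ gives the second.
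\end{IEEEproof}

The bad signals need not be tailored to $A$. For $m<n/4$, let $\vec x$ equal $h=(n/(2m)-1)^2$ on a uniformly random set of $k$ positions and $1$ elsewhere. At least half of all positions have $s_v\le2m/n$. The expected error is therefore at least $kh/2$, while $\sigma_k(\vec x)=n-k$. Thus, drawing $A$ at random does not help. Neither do negative entries, as long as all rows are counted.

\begin{cor}\label{cor:signs}
If $A$ is a real matrix with $m$ rows and $k\le n-4m$, then $\kappa_k(A)\ge1+kn/(16m^2)$.
\end{cor}

\begin{IEEEproof}
Let $A'$ have the $2m$ rows $([a_{cv}]^+)_v$ and $([a_{cv}]^-)_v$. Dropping the terms in $\vec q$ from the definition of $F$ shows that $F_{A'}(\vec p)\le F_A(\vec p,\vec q)$ for $\vec p,\vec q\ge\vec 0$. By \eqref{eq:pair}, termatiko vectors of $A'$ are termatiko vectors of $A$. Apply \eqref{eq:kappa} and \eqref{eq:lower}.
\end{IEEEproof}

\subsection{Binary Matrices}

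For binary matrices with few rows, a further factor is lost. The reason is that the large entries can be placed so that the sparsest rows become useless.

\begin{thm}\label{thm:binary}
Let $A$ be a binary matrix with $m\ge k$ rows, and put $L=m/k$. If a positive integer $D$ satisfies
\[
36D^2L\le k\quad\text{and}\quad(72DL^2)^{D+1}\le n/k,
\]
then $\kappa_k(A)\ge Dkn/(32m^2)$.
\end{thm}

\begin{IEEEproof}
To \emph{prune a set $U\subseteq V$ at level $j$}, we repeatedly pick a measurement node with between $1$ and $j$ neighbors in $U$ and delete these neighbors. This deletes at most $jm$ nodes. Afterwards, each node in $\N(U)$ has more than $j$ neighbors in $U$.

Put $\rho=n/(4m)$. The hypotheses give $\rho\ge2$. Pruning $V$ at level $2\rho$ leaves a set $U_0$ with $|U_0|\ge n/2$. Call $c$ \emph{light} if $|\N_{U_0}(c)|\le D\rho$. At most $Dn/4$ edges join $U_0$ to light nodes. Hence, the set $U_1$ of nodes in $U_0$ with at most $D$ light neighbors has size at least $n/4$.

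Let $j=\lceil8DL\rceil\le9DL$ and $p=\lfloor k/(2j)\rfloor$, so that $p\ge2D$ and $p\ge k/(36DL)$. A uniformly random $p$-subset $R$ of $C$ contains any given set of at most $D$ nodes with probability at least $(p/(2m))^D\ge(72DL^2)^{-D}$. For some $R$, the number of nodes of $U_1$ whose light neighbors all lie in $R$ is therefore at least
\[
\tfrac n4(72DL^2)^{-D}\ge18DLm\ge jm+k .
\]
Prune the set of these nodes at level $j$ to obtain $U$. Then $|U|\ge k$, and $\N(U)$ contains at most $p$ light nodes.

For each light $c\in\N(U)$, choose $X_c\subseteq\N_U(c)$ of size $j$. The union $X$ of these sets has size at most $k/2$. For $w\in X$, let $f(w)$ count the measurement nodes whose only neighbor in $X$ is $w$, so that $\sum_{w\in X}f(w)\le m$. Form $W$ by taking from each $X_c$ two elements with the smallest values of $f$. Each $w$ lies in at most $D$ sets $X_c$, and thus
\[
\sum_{w\in W}f(w)\le\frac2j\sum_c\sum_{w\in X_c}f(w)\le\frac{2Dm}j\le\frac k4 .
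\]
For every measurement node counted on the left, add to $X$ a second neighbor from $U$. Enlarge the result to a set $K\subseteq U$ of size $k$. By construction,
\begin{enumerate}
\item every neighbor of $w\in W$ is adjacent to $K\setminus\{w\}$;
\item every light node in $\N(K)$ has two neighbors in $W$.
\end{enumerate}

Put $h=D\rho^2/2\ge\rho$. Let $\vec t$ equal $h$ on $K$ and $1$ on $U_0\setminus K$, and let $\vec u$ equal $h$ on $W$ and $\rho$ on $U_0\setminus W$. Both vectors vanish outside $U_0$. We verify \eqref{eq:pair} on an edge $(c,v)$ with $v\in U_0$.

The node $c$ has at least $\rho$ other neighbors in $U_0$. This gives the inequality for $u_v$ if $v\notin W$, and the inequality for $t_v$ if $v\notin K$. Property 1 gives the inequality for $u_v$ if $v\in W$. If $v\in K$ and $c$ is light, property 2 gives the inequality for $t_v$. If $c$ is not light, it has at least $D\rho/2$ other neighbors in $U_0$, on which $\vec u$ sums to at least $h$.

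Thus, $\vec t$ is a termatiko vector with $\|\vec t\|_1\ge kh$ and $\sigma_k(\vec t)\le n$. The claim follows from \eqref{eq:kappa}.
\end{IEEEproof}

\section{Matrices Attaining the Lower Bounds}

In this section, we construct binary matrices that match Theorems~\ref{thm:rank} and~\ref{thm:binary}. Expansion controls the interaction among the large entries. Two further properties limit how much of the remaining mass can reach them.

\subsection{Expanders}

Let $\xi\ge5$ be an integer dividing $d$. A binary matrix $H$ of column weight $d$ is a \emph{$\xi$-expander} if $|\N(X)|\ge(1-1/\xi)d|X|$ for all $X\subseteq V$ with $|X|\le2k$. A \emph{random $(d,q)$-matrix} consists of $d$ layers of $q$ rows each. Every column has a single one in each layer, and the positions of these ones are uniform and independent. The first lemma is standard.

\begin{lemma}\label{lem:random}
If $(2e\xi k/q)^{d/\xi}\le e^{-\lambda}/5$, then a random $(d,q)$-matrix is a $\xi$-expander with probability at least $8/9$.
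\end{lemma}

\begin{IEEEproof}
Expose the $dj$ edges of a set of $j\le2k$ columns in turn. Each meets an already used row with conditional probability at most $j/q$. The probability that some set of size $j$ has at least $dj/\xi$ such edges is at most
\[
\binom nj\binom{dj}{dj/\xi}\Big(\frac jq\Big)^{dj/\xi}
\le\Big[\frac{en}j\Big(\frac{e\xi j}q\Big)^{d/\xi}\Big]^j .
\]
The bracket is nondecreasing in $j$ and is at most $1/10$ for $j=2k$. Sum over $j\ge1$.
\end{IEEEproof}

\begin{lemma}\label{lem:matching}
Let $H$ be a $\xi$-expander and let $K\subseteq V$ have size $k$. There is $S\supseteq K$ with $|S|<2k$ such that, for $R=\N(S)$, every $w\notin S$ satisfies $|\N_R(w)|\le2d/\xi$. Moreover, for all $\vec p\ge\vec0$,
\begin{align}
\sum_{v\in S}F_H(\vec p)_v
&\le\frac{\|\vec p_S\|_1}{\xi-1}+\frac{\xi}{(\xi-1)d}\sum_{w\notin S}|\N_R(w)|\,p_w\label{eq:m1}\\
&\le\frac2{\xi-1}\|\vec p\|_1 .\label{eq:m2}
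\end{align}
\end{lemma}

\begin{IEEEproof}
Start from $S=K$, and keep adding nodes with more than $2d/\xi$ neighbors in the current $\N(S)$. After $k$ additions we would have $|\N(S)|<dk+(1-2/\xi)dk$, contradicting expansion. The process therefore stops with $|S|<2k$.

By Hall's theorem, there are disjoint sets $P_v\subseteq\N(v)$, $v\in S$, of size $(1-1/\xi)d$. Bound the minimum in $F_H(\vec p)_v$ by the average over $c\in P_v$, and sum over $v\in S$. The term $p_w$ occurs once for each neighbor of $w$ in $\bigcup_{v\ne w}P_v$. There are at most $d/\xi$ such neighbors if $w\in S$, and at most $|\N_R(w)|$ otherwise. This gives \eqref{eq:m1}, and \eqref{eq:m2} follows.
\end{IEEEproof}

\subsection{The Construction}

\begin{thm}\label{thm:upper}
There is an absolute constant $\kappa_0$ with the following property. Let $10^6k\lambda\le m\le n$ and
\[
\Delta=\frac{\lambda}{\ln(m/(k\lambda))}.
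\]
Then there is a binary matrix with at most $m$ rows and column weight $O(\Delta)$ such that, for all $\vec x\ge\vec0$ and $\ell\ge0$,
\[
\|\vec x-\vec\mu^{(2\ell)}\|_1\le\kappa_0\Big(1+\Delta\frac{kn}{m^2}\Big)\sigma_k(\vec x)+8^{-\ell}\|\vec x\|_1 .
\]
\end{thm}

\begin{IEEEproof}
Put $\nu=m/(k\lambda)$, $\Gamma=1+kn/m^2$, $d=80\lceil\Delta\rceil$, and $q=\lfloor m/(2d)\rfloor$. Since $1\le\Delta\le\lambda$, we have $d\le160\Delta\le160\lambda$ and
\begin{equation}\label{eq:q}
q\ge m/(4d)\ge\nu k/640\ge\sqrt\nu\,k\ge1000k .
\end{equation}
Partition $V$ into $\lfloor m/2\rfloor$ \emph{blocks} of size at most $4n/m$. Let $A$ consist of a random $(d,q)$-matrix $H$ and the indicator rows of the blocks. In the rest of the proof, neighborhoods refer to $H$, and $B$ and $R$ are sets of rows of $H$.

\smallskip\noindent\emph{Properties of the Matrix.}

We claim that the following hold simultaneously with positive probability.
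\begin{itemize}
\item[(a)] $H$ is a $5$-expander.
\item[(b)] If $|R|\le2kd$ and $|B|\le dq/120$, then at most $160\Gamma|B|/d$ variable nodes have both a neighbor in $R$ and at least $d/2$ neighbors in $B$.
\item[(c)] $E(Y,R)\le2|Y||R|/q+m$ for every $R$ and every union $Y$ of blocks.
\end{itemize}

By \eqref{eq:q}, $(10ek/q)^{d/5}\le(k/q)^{d/10}\le\nu^{-d/20}\le e^{-4\lambda}$. Lemma~\ref{lem:random} shows that (a) fails with probability at most $1/9$.

For (b), write $b=|B|$ and suppose first that $b\le kd/2$. If $j\le2k$ nodes each have at least $d/2$ neighbors in $B$, then (a) gives $4dj/5\le b+dj/2$. Hence, $j\le10b/(3d)<2k$. There are thus at most $10b/(3d)$ such nodes altogether, and (a) implies (b) in this case.

Suppose now that $b>kd/2$, and let $\beta=b/(dq)\le1/120$. We use the Chernoff bound $\Pr(Z\ge J)\le(e\,\mathbb EZ/J)^J$ for a sum $Z$ of independent indicators. A node counted in (b) meets $R$ in some layer and meets $B$ in at least $d/4$ other layers. This has probability at most
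\[
\frac{|R|}q(4e\beta)^{d/4}\le\frac{2kd}q\,\beta^{d/8},
\]
independently for different nodes. Let $Z$ be the number of nodes counted in (b), and let $J=160\Gamma b/d=160\Gamma\beta q$. By \eqref{eq:q}, $kn/q^2\le16d^2\Gamma$. Therefore,
\[
e\,\mathbb EZ/J\le d^3\beta^{d/8-1}\le\beta^{d/16},
\]
where the last step uses $d^3\le120^{d/16-1}$ for $d\ge80$. Thus, $\Pr(Z\ge J)\le\beta^{10b}$. Since $|R|<4b$, the number of pairs $(B,R)$ is at most $(e/\beta)^b(e/(4\beta))^{4b}\le(e/\beta)^{5b}$. The total failure probability in this case is at most $\sum_{b\ge1}(e/120)^{5b}<1/9$.

For (c), $Z=E(Y,R)$ is a sum of independent indicators with mean $|Y||R|/q$. From $\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}$ we get $\Pr(Z>2\,\mathbb EZ+m)\le e^{-m}$. There are at most $2^m$ pairs $(Y,R)$, and $(2/e)^m<1/9$. This proves the claim, and we fix a matrix satisfying (a)--(c).

\smallskip\noindent\emph{Contraction.}

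Given $\vec x$, let $K$ index its $k$ largest entries, and put $\delta=\sigma_k(\vec x)$. Take $S$ and $R$ from Lemma~\ref{lem:matching}, so that $|R|\le2kd$, and let
\[
\Xi=\sum_{w\notin S}|\N_R(w)|\,u^{(0)}_w .
\]
As $F_A\le F_H$, \eqref{eq:m2} gives $\|\vec u^{(\ell+1)}_S\|_1\le\frac12\|\vec t^{(\ell)}\|_1$. The entries of $\vec t^{(\ell+2)}\le\vec x$ outside $S$ sum to at most $\delta$. Applying \eqref{eq:m1} to $\vec u^{(\ell+1)}\le\vec u^{(0)}$, we obtain
\begin{equation}\label{eq:contract}
\|\vec t^{(\ell+2)}\|_1\le\tfrac18\|\vec t^{(\ell)}\|_1+\delta+\frac{5\,\Xi}{4d}.
\end{equation}

\smallskip\noindent\emph{Contribution of the Small Entries.}

Let $\vec y'=A(\vec x-\vec x_K)$. If a row $c$ of $A$ contains $w$ and no element of $K$, then $u_w^{(0)}\le y'_c$. For $\tau>0$, let $W_\tau=\{w\notin S:u^{(0)}_w>\tau\}$, and let $B_\tau$ be the set of rows $c$ of $H$ with $y'_c>\tau$. Then
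\[
\Xi=\int_0^\infty E(W_\tau,R)\,\mathrm d\tau,\qquad
\int_0^\infty|B_\tau|\,\mathrm d\tau=d\delta .
\]
We split the first integral at $\tau_0=120\delta/q$.

For $\tau>\tau_0$, we have $|B_\tau|\le d\delta/\tau\le dq/120$. Each $w\in W_\tau$ has at least $3d/5$ neighbors outside $R$, and they all lie in $B_\tau$. By (b), $E(W_\tau,R)\le160\Gamma|B_\tau|$. This range contributes at most $160\Gamma d\delta$.

For $\tau\le\tau_0$, let $Y_\tau$ be the union of the blocks that meet $K$ or whose entry of $\vec y'$ exceeds $\tau$. Then $W_\tau\subseteq Y_\tau$. The entries of $\vec y'$ on the block rows sum to $\delta$, so
\[
\int_0^{\tau_0}|Y_\tau|\,\mathrm d\tau\le\frac{4n}m(k\tau_0+\delta)\le\frac{8n\delta}m .
\]
By (c) and \eqref{eq:q}, this range contributes at most
\[
\frac{4kd}q\cdot\frac{8n\delta}m+m\tau_0\le\Big(128\,d\,\frac{kn}{m^2}+480\Big)d\delta .
\]
Altogether, $\Xi/d\le(640+288\,d\,kn/m^2)\delta$. Since $d\le160\Delta$, iterating \eqref{eq:contract} completes the proof.
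\end{IEEEproof}

\subsection{The Optimal Approximation Factor}

Let $\kappa^+$ be the infimum of $\kappa_k(A)$ over nonnegative matrices of rank at most $m$. Let $\kappa^{\mathrm b}\ge\kappa^+$ be the minimum over binary matrices with at most $m$ rows.

\begin{cor}\label{cor:optimal}
Fix $\gamma\in(0,1)$ and let $10^6k\lambda\le m\le n/3$. The following hold with constants depending only on $\gamma$.
\begin{enumerate}
\item If $m\ge k(n/k)^\gamma$, then both $\kappa^+$ and $\kappa^{\mathrm b}$ are $\Theta(1+kn/m^2)$.
\item If $k\ge n^\gamma$ and $m\ge k\lambda^2$, then
\[
\kappa^{\mathrm b}=\Theta\Big(1+\frac{kn}{m^2}\cdot\frac{\ln(n/k)}{\ln(m/k)}\Big).
\]
\end{enumerate}
\end{cor}

\begin{IEEEproof}
In the first case, $\ln(m/(k\lambda))$ is at least $\max\{1,\gamma(\lambda-1)-\ln\lambda\}$. Hence, $\Delta$ is bounded, and Theorems~\ref{thm:rank} and~\ref{thm:upper} match.

In the second case, $L=m/k\ge\lambda^2$ gives $\Delta\le2\lambda/\ln L$, and the upper bound follows. For the lower bound, let $D=\lfloor\gamma\lambda/(16\ln L)\rfloor$. If $D=0$, Theorem~\ref{thm:rank} suffices. Otherwise, $L\ge10^6\lambda$ shows that both $36D^2L$ and $72DL^2$ are at most $L^4$, and
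\[
L^{4(D+1)}\le L^{8D}\le e^{\gamma\lambda/2}\le(n/k)^\gamma\le\min\{k,n/k\}.
\]
Thus, Theorem~\ref{thm:binary} applies, after padding with zero rows if necessary. It gives the claim because $D\ge\gamma\lambda/(32\ln L)$ and $\kappa^{\mathrm b}\ge1$.
\end{IEEEproof}

The lower bound in the second case does not use $m\ge k\lambda^2$. For $k\ge n^\gamma$, it determines $\kappa^{\mathrm b}$ within a factor of $O(\ln\ln(n/k))$ down to $m=10^6k\lambda$.

\begin{cor}\label{cor:sqrt}
Fix $\kappa\ge2\kappa_0$. For all $k\le n/2$, the least rank of a nonnegative matrix with $\kappa_k(A)\le\kappa$ is $\Theta(\sqrt{kn})$. A binary matrix with $O(\sqrt{kn})$ rows and bounded column weight achieves this factor.
\end{cor}

\begin{IEEEproof}
By Theorem~\ref{thm:rank}, the rank $m$ satisfies $m>(n-k)/2\ge n/4$ or $m^2\ge kn/(4\kappa)$. Conversely, let $m=\lceil2\cdot10^6\sqrt{kn}\rceil$. If $m>n$, take the identity matrix. Otherwise, Theorem~\ref{thm:upper} applies because $\lambda\le2\sqrt{n/k}$. Here $\ln(m/(k\lambda))\ge\lambda/4$, so $\Delta\le4$ and $\Delta kn/m^2\le1$.
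\end{IEEEproof}

\section{Redundant Rows With Negative Entries}

Redundant rows were proposed in \cite{yak20} as a way of removing termatiko sets. By Theorem~\ref{thm:rank}, nonnegative redundant rows cannot overcome the $\sqrt{kn}$ barrier. By Corollary~\ref{cor:signs}, negative entries without redundancy cannot either. In this section, we show that the two together can.

\begin{thm}\label{thm:signed}
For every $0<\varepsilon\le1$, there is a binary matrix with $O(\varepsilon^{-2}k\lambda^2)$ rows with the following property. After $O(\varepsilon^{-1}n\lambda)$ suitable linear combinations of its rows are appended, the IPA satisfies
\[
\|\vec x-\vec\mu^{(\ell)}\|_1\le(1+\varepsilon)\,\sigma_k(\vec x)+2^{-\ell}\|\vec x\|_1
\]
for all $\vec x\ge\vec0$ and $\ell\ge0$.
\end{thm}

\begin{IEEEproof}
Let $\xi=3+\lceil2/\varepsilon\rceil$, $d=\xi\lceil\lambda+2\rceil$, and $q=\lceil2e^2\xi k\rceil$. Lemma~\ref{lem:random} gives a $\xi$-expander with $dq$ rows. Split each row into as few rows of weight at most $r=\lceil n/k\rceil$ as possible. This does not decrease the size of any $\N(X)$, so we obtain a $\xi$-expander $H$ with at most $d(q+k)$ rows.

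Let $\Lambda=\lceil36\lambda\rceil$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm1\}^\Lambda$ have an inner product of modulus above $\Lambda/3$ with probability at most $2e^{-\Lambda/18}$. Since $r\le e^\lambda$, a union bound gives $r$ vectors whose pairwise inner products have modulus at most $\Lambda/3$. For each row $c$ of $H$, assign distinct vectors $\vec f_{cw}$ from this family to the nodes $w\in\N(c)$.

For each $c$, the binary matrix contains the indicator of $\N(c)$ and the indicators of the $\Lambda$ sets $\{w\in\N(c):(\vec f_{cw})_i=1\}$. It has at most $d(q+k)(\Lambda+1)=O(\varepsilon^{-2}k\lambda^2)$ rows. For each of the $nd$ edges $(c,v)$ of $H$, append the row $\vec b^{cv}$ that vanishes outside $\N(c)$ and has entries
\[
b^{cv}_w=\frac{3\langle\vec f_{cv},\vec f_{cw}\rangle}{2\Lambda}-\frac12,\qquad w\in\N(c).
\]
It is a linear combination of the binary rows belonging to $c$. Furthermore, $b^{cv}_v=1$ and $-1\le b^{cv}_w\le0$ for $w\ne v$. Using these rows in \eqref{eq:rec}, we find
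\[
\vec t^{(\ell+1)}\le\min\{\vec x,F_H(\vec t^{(\ell)})\},
\]
in which the upper gaps no longer appear. Apply \eqref{eq:m2}, with $K$ indexing the $k$ largest entries of $\vec x$, to get
\[
\|\vec t^{(\ell+1)}\|_1\le\sigma_k(\vec x)+\theta\|\vec t^{(\ell)}\|_1,\qquad\theta=\frac2{\xi-1}.
\]
The claim follows since $\theta\le1/2$ and $1/(1-\theta)=1+2/(\xi-3)\le1+\varepsilon$.
\end{IEEEproof}

The proof uses only the lower bound sent by the row $\vec b^{cv}$ to $v$. This message equals $\mu_v+\langle\vec b^{cv},\vec x-\vec\mu\rangle$, so it can be computed from the residuals of $\Lambda+1$ measurements. If all other messages are omitted, the guarantee is unchanged and an iteration takes $O(\varepsilon^{-1}n\lambda^2)$ operations.

\section{Conclusion}

In this work, we have extended the description of the failing sets of the IPA to an exact description of its error, and we have shown that a constant approximation factor takes $\Theta(\sqrt{kn})$ nonnegative measurements. Avoiding small termatiko sets is therefore not enough for nearly sparse signals. Redundant rows with negative entries reduce the number of measurements to $O(k\log^2(n/k))$. We do not know whether the second logarithm is necessary. It also remains open whether weights or nonnegative redundant rows can remove the factor $\Delta$ when $m/k=(n/k)^{o(1)}$, and how to construct the matrices explicitly.

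\end{document}
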